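# Tame Riemann Tensor Neural Networks: Certifying Incompressible Flows Uniformly in the Weights and the Viscosity

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemann Tensor Neural Networks (RTNNs) conserve mass and momentum exactly, and are trained by penalizing a residual stress instead of its divergence. We ask what a small value of this loss proves. Over all networks, it gives no error bound in the inviscid limit. We show that for a *fixed* architecture, with tanh or any other sufficiently smooth o-minimal activation, it certifies a periodic incompressible flow uniformly in the weights and the viscosity. The only condition on the output is a velocity bound in $L^\infty_tL^q_x$ for some $q>2$. The proof rests on a new theorem about the Euler equations: every o-minimal weak solution in this space conserves energy, even if its energy flux is not integrable. The certificate fails for $q=2$, for sine activations, and for compressible flow.

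## 1. Introduction

**The Stress Loss.** Jnini, Breschi and Vella (2025) introduced RTNNs, whose output is a divergence-free symmetric tensor on space-time. Density, velocity and stress are read from its blocks. Training then only has to enforce the constitutive law, by minimizing the $L^2$ norm of a residual stress $R$. They justify this loss by showing that $R=0$ implies the momentum equation.

**Small Loss Versus Zero Loss.** In practice $R$ is small but nonzero. It does work on the fluid at the rate $\int R:\nabla u$, and large weights can make $\nabla u$ arbitrarily large. In fact, an inviscid incompressible RTNN solves the Euler–Reynolds system, on which convex integration drives $R$ to zero while setting a resting fluid in motion (De Lellis and Székelyhidi, 2013). This raises a question: *can a fixed network do the same by changing its weights?*

**Our Contributions.**

1. **Energy Conservation for Tame Flows:** In every dimension $d\ge2$, o-minimal weak Euler solutions in $L^\infty_tL^q_x$, $q>2$, conserve energy (Theorem 2.2). They may blow up along moving sheets, filaments and points.
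2. **A Certificate for RTNNs:** For a fixed architecture, the stress loss controls the error through a modulus independent of the weights and the viscosity (Theorems 2.3 and 2.4). For semialgebraic activations the modulus is a power.
3. **Sharpness:** Explicit RTNNs show that none of the hypotheses $q>2$, o-minimality and incompressibility can be dropped. The loss needed for certification can be exponentially small in the depth (Section 3).

### 1.1 Related works

**Energy Conservation for Singular Flows.** Onsager-type criteria require one third of a derivative in $L^3$ (Constantin, E and Titi, 1994). Shvydkoy (2009) used incompressibility to treat regular vortex sheets, and later showed that smooth homogeneous profiles in three dimensions have no anomalous flux (Shvydkoy, 2018). De Rosa and Inversi (2024) proved conservation in $L^\infty\cap L^1_tBV_x$, which already gives the bounded case of Theorem 2.2. De Rosa, Inversi and Nesi (2024) exclude dissipation on rectifiable hypersurfaces when velocity and pressure are bounded and have traces. They also report Inversi's extension of the $BV$ result to bounded deformation. De Rosa, Drivas and Inversi (2023) exclude dissipation on small sets, with integrability exponents at least $3$.

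Theorem 2.2 assumes more geometry than the general criteria above, but it allows unbounded singularities of every dimension and reaches below $L^3$, where the local energy balance is undefined. Our analysis at a hypersurface follows the jump argument of Shvydkoy and of De Rosa, Inversi and Nesi. We combine it with renormalization in the sense of DiPerna and Lions (1989).

**Error Certificates for Neural Solvers.** De Ryck, Jagtap and Mishra (2024) bound Navier–Stokes errors by the strong residual, which here is $\operatorname{div}R$. Mukherjee et al. (2026) pass from residuals to errors under compactness and uniqueness hypotheses. The stress loss is one derivative weaker than the strong residual, and weak Euler solutions are not unique.

**Tame Geometry.** We need a vector field that follows the singular set. Lipschitz stratifications provide such fields for subanalytic sets (Parusiński, 1994), but need not exist once the exponential, and hence tanh, is allowed. We construct a Sobolev substitute from a length argument in the style of Kurdyka (1998) and the selection theorem of Fefferman and Shvartsman (2018).

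## 2. Background and Theory

**Notation (Preliminaries).** We work on $[0,T]\times\mathbb T^d$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $d\ge2$. The gradient $\nabla$ and the norms $\|\cdot\|_q$ are spatial, and $\partial=(\partial_t,\nabla)$. Matrices carry the Frobenius norm.

**Tame Functions.** An *o-minimal structure* is a class of subsets of the spaces $\mathbb R^m$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals.

We fix such a structure containing $\mathbb R_{\rm an}$, the one generated by analytic functions restricted to compact cubes. We call its members *tame*. A function is tame if its graph is, and a family is tame if it is so jointly in the variables and parameters. The torus is identified with $[0,1)^d$. Compositions and derivatives of tame functions are tame. The o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries and Miller, 1994) contains tanh, sigmoid and softplus.

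**Definition 2.1 (Tame RTNN).** Let $A,B$ run over the skew matrices $e_a\otimes e_b-e_b\otimes e_a$, $0\le a<b\le d$, labelled by $ab$. A *tame RTNN* is a family of $C^1$ fields on $[0,T]\times\mathbb T^d$,
$$S_\theta=I+\sum_{A\le B}\big(A\partial\otimes B\partial+B\partial\otimes A\partial\big)\,c_{A,B}(t,x;\theta),\qquad\theta\in\Theta\subset\mathbb R^P,$$
whose coefficients are tame on $[0,T]\times[0,1]^d\times\Theta$ and $C^3$ in $(t,x)$. It is *incompressible* if $(S_\theta)_{00}=1$.

The formula is that of Jnini et al. The main example is a tanh network of fixed size with inputs $(t,\cos2\pi x_i,\sin2\pi x_i)$ and **unrestricted weights**. It is incompressible when the coefficients $c_{0a,0b}$ are omitted. One may add terms $\gamma(t;\theta)x_ix_j$ to the purely spatial coefficients, with $\gamma$ another network, to let the mean stress vary.

**The Loss.** In the incompressible case write
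$$S_\theta=\begin{pmatrix}1&u_\theta^\top\\ u_\theta&u_\theta\otimes u_\theta+p_\theta I+\sigma_\theta^{\rm dev}\end{pmatrix},\qquad \operatorname{tr}\sigma^{\rm dev}_\theta=0.$$
For a viscosity $\nu\ge0$ put
$$R_{\theta,\nu}=\sigma_\theta^{\rm dev}+\nu(\nabla u_\theta+\nabla u_\theta^\top),\qquad \mathcal L_\nu(\theta)=\int_0^T\|R_{\theta,\nu}\|_2^2\,dt.$$
We take the physical sign for the viscous stress, so that the architecture enforces
$$\partial_tu_\theta+\operatorname{div}(u_\theta\otimes u_\theta)+\nabla p_\theta-\nu\Delta u_\theta=-\operatorname{div}R_{\theta,\nu},\qquad\operatorname{div}u_\theta=0.\tag{1}$$
A *weak Euler solution* is a distributional solution of (1) with $\nu=0$ and $R=0$.

### 2.1 Energy Conservation for Tame Euler Flows

**Theorem 2.2 (Energy Conservation).** *Let $u\in L^\infty(0,T;L^q(\mathbb T^d))$, $q>2$, be a weak Euler solution that agrees almost everywhere with a tame function. Then $u$ has a representative in $C([0,T];L^2)$, and $\|u(t)\|_2$ is constant.*

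*Proof.* See Appendix A.1.

No energy inequality is assumed, and the pressure need not be tame. The class contains solutions outside $L^3$, such as the shear $|x_1-\frac12|^{-2/5}e_2$. We denote by $\mathcal E\subset C([0,T];L^2)$ the set of all solutions covered by the theorem.

### 2.2 Certification Theorems for RTNNs

Fix a tame incompressible RTNN, $q>2$ and $M>0$. Let
$$\Theta_{q,M}=\{\theta\in\Theta:\ \sup\nolimits_t\|u_\theta(t)\|_q\le M\}.$$

**Theorem 2.3 (Proximity to Conservative Flows).** *There is a nondecreasing function $\omega$, with $\omega(s)\to0$ as $s\to0$, such that for all $\theta\in\Theta_{q,M}$ and $\nu\ge0$,*
$$\operatorname{dist}_{C([0,T];L^2)}(u_\theta,\mathcal E)\le\omega\big(\mathcal L_\nu(\theta)+\nu\big).$$
*If the RTNN is tame in $\mathbb R_{\rm an}$, one can take $\omega(s)=Cs^\alpha$ for some $\alpha>0$. If it is tame in $\mathbb R_{\rm an,exp}$, one can take the reciprocal of an iterated logarithm of $1/s$, for small $s$.*

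*Proof.* See Appendix A.2.

In particular, the energy $E_\theta(t)=\frac12\|u_\theta(t)\|_2^2$ satisfies
$$|E_\theta(t)-E_\theta(0)|\le2M\,\omega\big(\mathcal L_\nu(\theta)+\nu\big).\tag{2}$$

**Theorem 2.4 (Error Certificate).** *Let $U$ be a $C^1$ solution of the Navier–Stokes or Euler equations with viscosity $\nu\ge0$ and $|\nabla U|\le\Lambda$. If $\theta\in\Theta_{q,M}$ and $\mathcal L=\mathcal L_\nu(\theta)\le1$, then*
$$\|u_\theta(t)-U(t)\|_2^2\le e^{2\Lambda t}\Big(\|u_\theta(0)-U(0)\|_2^2+4M\omega(2\sqrt{\mathcal L})+C(1+\Lambda)\mathcal L^{1/4}\Big),$$
*where $C$ depends only on $M$ and $T$.*

*Proof.* See Appendix A.3.

## 3. Methodology and Applications

### 3.1 Practical Considerations

**What to Monitor.** The certificate uses the stress loss, the initial error and one velocity norm. It needs no bound on weights or on velocity gradients of the network.

**Anomalous Dissipation.** Estimate (2) does not require a smooth target. For each $D>0$, every $\theta\in\Theta_{q,M}$ whose flow loses energy $D$ has $\mathcal L_\nu(\theta)+\nu\ge s_0(D)>0$. Thus no fixed tame architecture can reproduce anomalous dissipation with vanishing loss under this velocity bound.

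### 3.2 Pedagogic Example: A Shear Flow Created from Rest

Take a periodic $C^3$ function $h(x_1)$, and $g(x_1)$ with $g''=(h'')^2$. The coefficients $c_{01,12}=-th$ and $c_{12,12}=\frac12t^2g$ give
$$S_{02}=th'',\qquad S_{12}=-h',\qquad S_{22}=1+t^2(h'')^2,$$
with the remaining entries on or above the diagonal equal to those of $I$. Hence
$$u=th''e_2,\qquad u(0)=0,\qquad\mathcal L_0=2T\|h'\|_2^2.$$
The true solution is $U=0$, so the final error is $T\|h''\|_2$.

**The Exponent $q=2$.** Let $h=\lambda^{-3/2}\big(1-\lambda^2(x_1-\frac12)^2\big)_+^4$ with $\lambda\ge3$. This RTNN is semialgebraic. Its loss is $O(\lambda^{-2})$, while $\|h''\|_2$ is a positive constant. Theorems 2.3 and 2.4 therefore fail for $q=2$.

**Sine Activations.** For $\lambda\in\mathbb N$ take
$$h=\frac{\cos2\pi\lambda x_1}{(2\pi\lambda)^2},\qquad g=\frac{x_1^2}4-\frac{\cos4\pi\lambda x_1}{32\pi^2\lambda^2}.$$
Then $|u|\le T$, the error is $T/\sqrt2$, and $\mathcal L_\nu=O(\lambda^{-2}+\nu^2\lambda^2)$. So two sine neurons, multiplied by powers of $t$, suffice to defeat the certificate. Taking $\lambda\approx\nu^{-1/2}$ shows that the classical bound $\mathcal L_\nu/\nu$ on the squared error is optimal over unrestricted networks.

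**Dependence on Depth.** For $\lambda=2^L$, the function $\cos2\pi\lambda x_1$ arises from $\cos2\pi x_1$ by $L$ iterations of $y\mapsto2y^2-1$. A tanh layer of fixed width approximates a given polynomial map arbitrarily well in $C^3$ on compact sets, by finite differences in the weights (Pinkus, 1999).

Hence tanh RTNNs of bounded width and depth $L+O(1)$, with the mean-stress term, attain loss $O(4^{-L})$ with $|u|\le2T$, arbitrarily small initial velocity, and final error at least $T/2$. The modulus must depend on the architecture at least this strongly.

### 3.3 Compressible Euler Equations

For a two-dimensional gas with adiabatic exponent $\gamma>1$, Jnini et al. set $\rho=S_{00}$, $\rho u_i=S_{0i}$ and $\sigma_{ij}=S_{ij}-\rho u_iu_j$. They define $p=\frac12\operatorname{tr}\sigma$ and $E=\frac p{\gamma-1}+\frac12\rho|u|^2$, and also penalize the residual of
$$\partial_tE+\operatorname{div}((E+p)u)=0.\tag{3}$$
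Even with this extra term, there is no certificate.

**Proposition 3.1 (Failure for Compressible Flow).** *Let $T<1/(4\sqrt\gamma)$. There is a tame RTNN $(S_\delta)_{0<\delta<\delta_0}$ on $\mathbb T^2$, with $\rho,p\in[\frac12,2]$ and $|u|\le1$, that satisfies (3) exactly and has the following properties. Its stress loss and its squared initial $L^2$ distance from the rest state $S=I$ are $O(\delta)$. Yet $\liminf_{\delta\to0}\|u_\delta(T)\|_2>0$.*

*Proof.* See Appendix A.4.

## 4. Discussion and Conclusion

A fixed tame network can develop jumps and unbounded singularities as its weights diverge. For incompressible flow under an $L^q$ bound with $q>2$, these singularities cannot create or destroy energy, and this makes the stress loss reliable. In a gas they can form expansion shocks, which suggests adding an entropy condition to the compressible loss.

**Limitations and Future Work.** The constants in $\omega$ are not explicit, so the certificate is not yet a numerical error bar. We treat periodic domains and exact integrals, leaving boundaries and collocation errors aside. The condition $q>2$ is sharp for networks, but we do not know whether Theorem 2.2 holds for exact solutions at $q=2$.

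## References

- Constantin, P., E, W., Titi, E. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.*, 1994.
- De Lellis, C., Székelyhidi, L. Dissipative continuous Euler flows. *Invent. Math.*, 2013.
- De Rosa, L., Drivas, T., Inversi, M. On the support of anomalous dissipation measures. arXiv:2301.09603, 2023.
- De Rosa, L., Inversi, M. Dissipation in Onsager's critical classes and energy conservation in $BV\cap L^\infty$ with and without boundary. *Comm. Math. Phys.*, 2024.
- De Rosa, L., Inversi, M., Nesi, M. Dissipation for codimension 1 singular structures in the incompressible Euler equations. arXiv:2412.08493, 2024.
- De Ryck, T., Jagtap, A., Mishra, S. Error estimates for physics-informed neural networks approximating the Navier–Stokes equations. *IMA J. Numer. Anal.*, 2024.
- DiPerna, R., Lions, P.-L. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.*, 1989.
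- van den Dries, L. *Tame Topology and O-minimal Structures.* Cambridge, 1998.
- van den Dries, L., Miller, C. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 1994.
- Fefferman, C., Shvartsman, P. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.*, 2018.
- Jnini, A., Breschi, L., Vella, F. Riemann Tensor Neural Networks: learning conservative systems with physics-constrained networks. *ICML*, 2025. arXiv:2503.00755.
- Kurdyka, K. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- Lax, P. Hyperbolic systems of conservation laws II. *Comm. Pure Appl. Math.*, 1957.
- Marker, D., Steinhorn, C. Definable types in o-minimal theories. *J. Symbolic Logic*, 1994.
- Mukherjee, A., Fitzsimmons, M., Del Rey Fernández, D., Liu, J. Rigorous error certification for neural PDE solvers. arXiv:2603.19165, 2026.
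- Parusiński, A. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.*, 1994.
- Pinkus, A. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
- Shvydkoy, R. On the energy of inviscid singular flows. *J. Math. Anal. Appl.*, 2009.
- Shvydkoy, R. Homogeneous solutions to the 3D Euler system. *Trans. Amer. Math. Soc.*, 2018.
- Yomdin, Y., Comte, G. *Tame Geometry with Application in Smooth Analysis.* Springer, 2004.

## A. Proofs

We use $C^2$ cell decomposition, tame choice, the monotonicity theorem and uniform finiteness (van den Dries, 1998), together with four standard facts.

- **(F1) Variation.** In a tame family of functions on a fixed cube or torus, each bounded member is $BV$, with variation at most $C\sup|g|$. Indeed, the number of intervals of monotonicity on coordinate lines is uniformly bounded.
- **(F2) Tubes.** In a tame family of sets $A\subset\mathbb T^d$ of dimension at most $k$, the $\delta$-neighbourhoods satisfy $|A^\delta|\le C\delta^{d-k}$ (Yomdin and Comte, 2004, Chapter 5). Applied to boundaries, this gives $|A^\delta|\le|A|+C\delta$ in any tame family.
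- **(F3) Boundary values.** Along a tame hypersurface in $\mathbb R^d$, outside a tame set of dimension at most $d-2$, a tame function extends continuously from each side with values in $[-\infty,\infty]$. Indeed, the frontier of the graph of its arctangent has dimension at most $d-1$. Generic one-sided cluster sets are therefore finite, and they are connected.
- **(F4) Limits.** An almost everywhere limit of members of a tame family agrees almost everywhere with a tame function. By Marker and Steinhorn (1994), for a tame set $D$, a sequence $\theta_k$ and an ultrafilter $\mathcal U$, the set $\{y:\{k:(y,\theta_k)\in D\}\in\mathcal U\}$ is tame. Apply this to subgraphs.

### A.1 Proof of Theorem 2.2

We may assume that $u$ is tame, $q<\infty$, and $\|u(t)\|_q\le M$ for almost every $t$. Put $r=q/(q-2)$ and fix a rational $\epsilon\in(0,\frac1{4r})$. Then
$$\frac2q+\frac1r=1,\qquad2(1+\epsilon)<q.$$
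By Calderón–Zygmund theory, we may take the pressure $p$ in $L^\infty_tL^{q/2}_x$.

Decompose $(0,T)\times[0,1)^d$ into $C^2$ cells on which $u$ is $C^2$, with $t$ as first coordinate. Let $\Sigma$ be the union of the cells that are not open, and let $\Sigma_t$ be its slice at time $t$. Each $\Sigma_t$ is closed in $\mathbb T^d$. Except at finitely many times, it has dimension at most $d-1$.

**Proof Outline.** At almost every time we construct a frame velocity $w$ that follows the singularities. Relative to $w$, the flow solves a steady equation with integrable forcing. The energy derivative becomes the integral of the source term in Bernoulli's law, and renormalization shows that this integral vanishes.

#### A.1.1 A Frame That Follows the Singularities

**Lemma A.1 (Bounded Lifts).** *Let $X\subset(0,T)\times\mathbb R^m$ be bounded and tame. There is a finite set $F$ with the following property. For each compact interval $J\subset(0,T)\setminus F$, every $(t,y)\in X$ with $t\in J$ lies on a $C^1$ curve $s\mapsto(s,y(s))\in X$, defined near $t$, with $|y'(t)|\le C_J$.*

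*Proof.* Decompose $X$ into $C^1$ cells, and put the endpoints of their time projections into $F$. On a cell $Y$ projecting onto an open interval, $t$ is a submersion. Let $m(t,y)$ be the least norm of a vector $v$ with $(1,v)$ tangent to $Y$, and put $m^*(t)=\sup_ym(t,y)$.

Suppose $m^*=\infty$ on an interval. Tame choice gives a tame family of curves $y_\lambda$ in $Y$ over that interval with $m(t,y_\lambda(t))>\lambda$. Then $|y_\lambda'|>\lambda$ except at finitely many points. The curves are uniformly bounded, so this contradicts (F1).

Thus the tame function $m^*$ is finite and continuous outside a finite set, which we add to $F$. ∎

We now use Theorem 1.1 of Fefferman and Shvartsman (2018):

> Assign a nonempty compact convex set $K(x)\subset\mathbb R^d$ to each point of a metric space. If every subset of at most $2^d$ points admits a $\lambda$-Lipschitz selection, then the whole space admits a $C_d\lambda$-Lipschitz selection.

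**Lemma A.2 (Moving Frame).** *There is a finite set $F$ such that the following holds on each compact interval $J\subset(0,T)\setminus F$. For every $t\in J$ with $\|u(t)\|_q\le M$, there is a continuous $w\in W^{1,r}(\mathbb T^d;\mathbb R^d)$, locally Lipschitz off $\Sigma_t$, such that:*

1. *for $x\in\Sigma_t$, the vector $(1,w(x))$ is tangent to the cell containing $(t,x)$;*
2. *with $f=\partial_tu+(w\cdot\nabla)u$, computed pointwise off $\Sigma_t$,*
$$\|w\|_\infty+\|\nabla w\|_r+\|f\|_2\le C_J.$$

*Proof.* **Step 1: Finitely many points.** Let $\iota:\mathbb T^d\to\mathbb R^{2d}$ be the standard isometric embedding as a product of circles. Write $\langle u\rangle=(1+|u|^2)^{1/2}$ and $k(a)=|a|^{\epsilon-1}a$.

For each list of $N\le2^d$ cells $Y_1,\dots,Y_N$, with repetitions allowed, consider the set of tuples
$$\Big(t,\ (x_i)_i,\ \big(u_i/\langle u_i\rangle,\ \langle u_i\rangle^{-\epsilon}\big)_i,\ \big(k(\iota x_i-\iota x_j)\big)_{i<j}\Big),$$
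where $(t,x_i)\in Y_i$, the $x_i$ are distinct, and $u_i=u(t,x_i)$. These finitely many sets are bounded and tame. Let $F$ be the union of the exceptional sets from Lemma A.1.

For $t\in J$, that lemma gives velocities $v_i=x_i'(t)$ along which all the listed coordinates have bounded derivatives. Consequently $v_i\in K(x_i)$, where, for a suitable $C=C_J$, the set $K(x)$ consists of the vectors $v$ such that

- $|v|\le C$ and $(1,v)$ is tangent to the cell through $(t,x)$;
- $|\partial_tu+(v\cdot\nabla)u|\le C\langle u\rangle^{1+\epsilon}$ at $(t,x)$, if $x\notin\Sigma_t$.

The sets $K(x)$ are compact and convex, and the case $N=1$ shows that they are nonempty.

The singular values of $Dk(a)$ are at least $\epsilon|a|^{\epsilon-1}$. Hence
$$|D\iota(x_i)v_i-D\iota(x_j)v_j|\le C\operatorname{dist}(x_i,x_j)^{1-\epsilon}.$$
Since $D\iota$ is isometric and depends on $x$ in a Lipschitz way, the same bound holds for $|v_i-v_j|$.

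**Step 2: A Hölder field.** Apply the selection theorem with the metric $\operatorname{dist}^{1-\epsilon}$. It gives $w_0(x)\in K(x)$ with $\|w_0\|_{C^{0,1-\epsilon}}\le C$.

**Step 3: A smoothing scale.** Put $\tau=(1+|\nabla u|)^{-2}$ off $\Sigma_t$ and $\tau=0$ on $\Sigma_t$. Define
$$\ell(x)=\inf_y\big(\operatorname{dist}(x,y)+\tau(y)\big).$$
This function is $1$-Lipschitz, satisfies $\ell\le\tau\le1$, and vanishes exactly on $\Sigma_t$.

For $\lambda\ge1$, (F1) applied to truncations of $u(t)$ gives $\int_{|u|<\lambda}(1+|\nabla u|)\le C\lambda$. Taking $\lambda=\delta^{-1/4}$ with $\delta\le1$ yields
$$|\{\tau<\delta\}|\le M/\lambda+C\lambda\delta^{1/2}\le C\delta^{1/4}.$$
The set $\{\ell<\delta\}$ lies in the $\delta$-neighbourhood of $\{\tau<\delta\}$. By (F2), it also has volume at most $C\delta^{1/4}$. Since $\epsilon r<\frac14$, we obtain $\|\ell^{-\epsilon}\|_r\le C$.

**Step 4: Smoothing.** Let $W(\cdot,s)$ be the mollification of $w_0$ at scale $s$, with $W(\cdot,0)=w_0$. Then
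$$|W(x,s)-w_0(x)|\le Cs^{1-\epsilon},\qquad|\nabla_{x,s}W|\le Cs^{-\epsilon}.$$
Set $w(x)=W(x,\ell(x))$. It is the uniform limit, as $s\downarrow0$, of the Lipschitz maps $W(x,\ell(x)+s)$, whose gradients are bounded by $C\ell^{-\epsilon}$. Hence $w\in W^{1,r}$ with the stated bound.

On $\Sigma_t$ we have $w=w_0$. Off $\Sigma_t$, the field $w$ is locally Lipschitz and
$$|w-w_0|\,|\nabla u|\le C\tau^{1/2}|\nabla u|\le C.$$
Thus $|f|\le C\langle u\rangle^{1+\epsilon}$, which is bounded in $L^2$. ∎

We fix such a $w$ at each of these times. No regularity or measurability of this choice in $t$ will be used.

#### A.1.2 The Equation in the Moving Frame

**Lemma A.3 (Transport Formula).** *Let $G(u)$ be a component of $u$ or $\frac12|u|^2$, and let $\phi\in C^1(\mathbb T^d)$. Then $t\mapsto\int G(u)\phi$ belongs to $W^{1,\infty}(J)$, and for almost every $t\in J$,*
$$\frac d{dt}\int G(u)\phi=\int\phi\,G'(u)\cdot f+G(u)\operatorname{div}(\phi w).\tag{4}$$

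*Proof.* First replace $G$ by $G_k=G(1+G^2/k^2)^{-1/2}$, and put $g=G_k(u)$. By (F1), $g$ is $BV$ in space-time. It is $C^1$ off $\Sigma$, so the singular part of $Dg$ is the jump measure $[g]N\,\mathcal H^d$ on the union $\Gamma$ of the $d$-dimensional cells. Here $N=(N_t,N_x)$ is a unit normal, and $N_x\ne0$ over $J$.

By the coarea formula, $t\mapsto\int g\phi$ belongs to $W^{1,1}(J)$, with derivative
$$\int\phi\,\partial_tg\,dx+\int_{\Gamma_t}\phi\,[g]\frac{N_t}{|N_x|}\,d\mathcal H^{d-1}.$$
For almost every $t$, the singular part of $D(g(t))$ is $[g]\frac{N_x}{|N_x|}\mathcal H^{d-1}$ on $\Gamma_t$. Tangency gives $N_t=-w\cdot N_x$. The derivative therefore equals
$$\int\phi\,(\partial_tg+w\cdot\nabla g)\,dx-\int\phi w\cdot D(g(t)).$$
As $\phi w\in C^0\cap W^{1,1}$ and $g$ is bounded, integration by parts gives (4) for $G_k$.

Finally, $|G_k|\le|G|$ and $|G_k'|\le|G'|$. By Lemma A.2 and Hölder's inequality, the right-hand sides are bounded uniformly in $k$ and $t$. They converge for almost every $t$, so we may pass to the limit. ∎

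Compare (4) with the Euler equations, using a countable $C^1$-dense set of test functions. For almost every $t\in J$, put
$$v=u-w,\qquad a=-\operatorname{div}w,\qquad b=-f-(v\cdot\nabla)w.$$
With the convention $\operatorname{div}(u\otimes v)_i=\partial_j(u_iv_j)$, we obtain
$$\operatorname{div}(u\otimes v)+\nabla p=-f+au.$$
Subtracting $\operatorname{div}(w\otimes v)=(v\cdot\nabla)w+aw$ gives the steady system
$$\operatorname{div}v=a,\qquad\operatorname{div}(v\otimes v)+\nabla p=b+av\qquad\text{in }\mathcal D'(\mathbb T^d).\tag{5}$$
Let $H=\frac12|v|^2+p\in L^{q/2}$. The functions $b$, $av$, $b\cdot v$ and $aH$ are integrable.

#### A.1.3 Renormalizing the Bernoulli Function

**Lemma A.4 (Bernoulli Identity).** *At each such time, $\int(b\cdot v+aH)=0$.*

*Proof.* Let $\beta(s)=k\tanh(s/k)$. We show that
$$\operatorname{div}(\beta(H)v)=\beta'(H)\,b\cdot v+a\beta(H)\tag{6}$$
outside a closed tame set $Z$ of dimension at most $d-2$, and then remove $Z$.

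**Step 1: Regular points.** Off $\Sigma_t$, the field $v$ is locally Lipschitz and $b$ is locally bounded. By (5), $p$ is locally Lipschitz there and $(v\cdot\nabla)v+\nabla p=b$. Hence $v\cdot\nabla H=b\cdot v$, which gives (6).

**Step 2: Choice of $Z$.** Outside a closed tame set of dimension at most $d-2$, the set $\Sigma_t$ is locally a single $C^2$ graph. After permuting coordinates, write it as $z=0$, where $z=x_d-h(x')$. Put $n=\nabla z$ and $\xi_i=e_i+\partial_ih\,e_d$ for $i<d$, so that $\xi_i\cdot n=0$.

The functions $u\cdot n$ and $u\cdot\xi_i$ are tame. The field $w$ is continuous, and the restriction of $w\cdot n$ to the graph is tame by tangency. Using (F3), we can therefore choose $Z$ so that, near every point of $\Sigma_t\setminus Z$:

- $v\cdot n$ and each $v\cdot\xi_i$ extend continuously from each side, and each boundary value is finite throughout or is a constant $\pm\infty$;
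- each boundary value of $v\cdot n$ vanishes either identically or nowhere.

**Step 3: Crossing a hypersurface.** Suppose that a field $X$ and its divergence are locally integrable, and that $X$ is continuous off $\{z=0\}$. Testing with products $\psi(x')\zeta(z)$ shows that
$$s\longmapsto\int\psi(x')\,(X\cdot n)|_{z=s}\,dx'$$
is in $W^{1,1}$ near $0$. Its one-sided limits are thus finite and equal.

Taking $X=v$, we find that $v\cdot n$ has the same finite boundary value $j$ on both sides. There are two cases.

*Case $j\equiv0$.* Integrate (6) against a test function over $\{|z|>s\}$. The boundary terms are bounded by $Ck\sup_{|z|=s}|v\cdot n|$, with the supremum taken on the support of the test function. This tends to zero, so (6) holds across the graph.

*Case $j\ne0$ everywhere.* Take $X=(v\cdot\xi_i)v+p\xi_i$. Its divergence is locally integrable by (5), and
$$X\cdot n=(v\cdot\xi_i)(v\cdot n).$$
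Hence $v\cdot\xi_i$ also has equal finite boundary values. Thus $u$ extends continuously across the graph, and (F1) gives $u\in W^{1,1}$ locally. Now $v\in L^\infty\cap W^{1,1}$ and $\nabla p=b-(v\cdot\nabla)v\in L^1$ locally. So $H\in W^{1,1}$ locally, and the chain rule gives (6).

**Step 4: Removing $Z$.** Test (6) with a cutoff that vanishes on $Z^\delta$, equals $1$ off $Z^{2\delta}$, and has gradient at most $C/\delta$. By (F2), the left-hand side is bounded by
$$Ck\,\delta^{-1}|Z^{2\delta}|^{1/2}\|v\|_{L^2(Z^{2\delta})}\le Ck\|v\|_{L^2(Z^{2\delta})}\longrightarrow0.$$
The right-hand side of (6) therefore has integral zero. Since $|\beta'|\le1$ and $|\beta(H)|\le|H|$, dominated convergence as $k\to\infty$ proves the lemma. ∎

#### A.1.4 Combining the Lemmas

Let $E=\frac12\|u\|_2^2$. By (4), for almost every $t\in J$,
$$E'=\int u\cdot f-\tfrac12a|u|^2.$$
By density we may test the two equations in (5) with $\frac12|w|^2$ and $w$, respectively. This gives
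$$\int w\cdot(v\cdot\nabla)w=-\tfrac12\int a|w|^2,\qquad
\int b\cdot w+v\cdot(v\cdot\nabla)w=\int a\,(p-v\cdot w).$$
Substituting $u=v+w$ and $f=-b-(v\cdot\nabla)w$, we find
$$E'=-\int(b\cdot v+aH)=0.$$
So $E$ is almost everywhere constant on each component of $(0,T)\setminus F$.

It remains to treat the exceptional times. The equation gives a weakly continuous representative $\tilde u:[0,T]\to L^2$. Fix $t_0\in[0,T]$, and let $t\to t_0$ from one side through times with $u(t)=\tilde u(t)$ and $\|u(t)\|_q\le M$.

By the monotonicity theorem, $u(t,x)$ converges in $[-\infty,\infty]^d$ for every $x$. Since $q>2$, Fatou's lemma and Vitali's theorem give strong convergence in $L^2$. The limit must be $\tilde u(t_0)$. Thus $\frac12\|\tilde u(t_0)\|_2^2$ equals the constant value of $E$ on each adjacent interval.

Hence $\|\tilde u\|_2$ is constant on $[0,T]$. Together with weak continuity, this gives strong continuity. ∎

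### A.2 Proof of Theorem 2.3

**Lemma A.5 (Compactness).** *Suppose that $u_k=u_{\theta_k}$ is bounded in $L^\infty_tL^q_x$ for some $q>2$, that $\nu_k\to0$, and that $R_k=R_{\theta_k,\nu_k}\to0$ in $L^1_{t,x}$. Then a subsequence converges in $C([0,T];L^2)$ to an element of $\mathcal E$.*

*Proof.* By (F1), the truncations of the slices $u_k(t)$ at any fixed height are bounded in $BV\cap L^\infty$. The $L^q$ bound makes the truncation error uniformly small in $L^2$. So all slices lie in one compact set of divergence-free fields in $L^2$.

For each smooth divergence-free $\phi$, equation (1) gives
$$\Big|\int(u_k(t)-u_k(s))\cdot\phi\Big|\le C_\phi\big(|t-s|+\|R_k\|_{L^1_{t,x}}\big).$$
Weak and strong topologies agree on the compact set, so Arzelà–Ascoli gives a subsequence converging in $C([0,T];L^2)$. Its limit is a weak Euler solution in $L^\infty_tL^q_x$. A further subsequence converges almost everywhere, so the limit is tame by (F4). ∎

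Define $\omega(s)$ as the supremum of $\operatorname{dist}(u_\theta,\mathcal E)$ over $\theta\in\Theta_{q,M}$ and $\nu\ge0$ with $\mathcal L_\nu(\theta)+\nu\le s$, with $\sup\emptyset=0$. It is at most $M$ because $0\in\mathcal E$. It tends to zero by Lemma A.5.

**Rates.** Integrals need not be tame functions of $\theta$, so we replace them by tame quantities. Take $T=1$ to simplify notation. For tame $A\subset[0,1]^m$ with one-dimensional fibres $A_{x'}$, let $\mu_1$ be length and define
$$\mu_m(A)=\sup_{s>0}\ s\,\mu_{m-1}\{x':\mu_1(A_{x'})>s\}.$$
By uniform finiteness, $\mu_m$ is tame in tame families. Induction, using $|A|=\int_0^1|\{x':\mu_1(A_{x'})>s\}|\,ds$, gives
$$\mu_m(A)\le|A|\le C_\kappa\,\mu_m(A)^\kappa\qquad(0<\kappa<1).\tag{7}$$
Consequently $[h]=\sup_{\lambda>0}\lambda^2\mu_m\{|h|>\lambda\}$ satisfies
$$C^{-1}\|h\|_{L^1}^2\le[h]\le\|h\|_{L^2}^2.$$

Decrease $q$ to a rational number greater than $2$. Let $\Theta'$ be the tame set of those $\theta$ with $\mu_d\{|u_\theta(t)|>\lambda\}\le(M/\lambda)^q$ for all $t$ and $\lambda$. It contains $\Theta_{q,M}$. By (7), its velocities are bounded in $L^\infty_tL^{q_1}_x$ for some $q_1>2$. On $\Theta'$ define the tame functions
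$$\mathcal L^*(\theta)=\inf_{\nu\ge0}\big(\nu+[R_{\theta,\nu}]\big),\qquad D(\theta,\theta')=\sup_t\,[u_\theta(t)-u_{\theta'}(t)].$$
Interpolation between $L^1$ and $L^{q_1}$ gives $\sup_t\|u_\theta-u_{\theta'}\|_2\le CD^c$ for some $c>0$.

If $\inf\mathcal L^*>0$, then $\omega$ vanishes near zero and we are done. Otherwise consider the finite tame function
$$\omega^*(s)=\sup_{\mathcal L^*(\theta)\le s}\ \sup_{\eta>0}\ \inf_{\mathcal L^*(\theta')\le\eta}D(\theta,\theta').$$
By Lemma A.5, any sequence with $\mathcal L^*(\theta_k)\to0$ has a subsequence whose velocities are Cauchy in $C([0,T];L^2)$. Taking its later terms as $\theta'$ shows that $\omega^*(s)\to0$.

Given $\theta$ with $\mathcal L^*(\theta)\le s$, choose $\theta'_k$ with $\mathcal L^*(\theta_k')\to0$ and $\limsup D(\theta,\theta_k')\le\omega^*(s)$. Applying Lemma A.5 to $\theta_k'$ gives $\operatorname{dist}(u_\theta,\mathcal E)\le C\omega^*(s)^c$. Since $\mathcal L^*\le\mathcal L_\nu+\nu$, we conclude that $\omega\le C(\omega^*)^c$.

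In $\mathbb R_{\rm an}$, Puiseux expansion bounds $\omega^*$ by a positive power. In $\mathbb R_{\rm an,exp}$, every tame function is eventually bounded by an iterated exponential (van den Dries and Miller, 1994). Unless $\omega^*$ vanishes near zero, apply this to the inverse of $y\mapsto1/\omega^*(1/y)$ for large $y$. One further logarithm absorbs $C$ and $c$. ∎

### A.3 Proof of Theorem 2.4

Write $u=u_\theta$, $R=R_{\theta,\nu}$ and $e=u-U$. Testing the difference of the equations with $e$ gives
$$\|e(t)\|_2^2\le\|e(0)\|_2^2+2\Lambda\int_0^t\|e\|_2^2+2Q(t),\qquad Q(t)=\int_0^t\!\!\int(R-\nu\nabla e):\nabla e.$$

If $\nu>\sqrt{\mathcal L}$, Young's inequality gives $Q\le\mathcal L/(4\nu)\le\sqrt{\mathcal L}/4$.

Suppose instead that $\nu\le\sqrt{\mathcal L}$. Testing (1) with $u$ gives
$$E_\theta(t)-E_\theta(0)=\int_0^t\!\!\int(R-\nu\nabla u):\nabla u.$$
Thus $y=\nu\|\nabla u\|_{L^2_{t,x}}$ satisfies $y^2\le\frac12\nu M^2+\sqrt{\mathcal L}\,y$, and so $y\le M\sqrt\nu+\sqrt{\mathcal L}$. Expanding $Q$ and using (2), we obtain
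$$\begin{aligned}Q(t)&=E_\theta(t)-E_\theta(0)+\int_0^t\!\!\int(2\nu\nabla u-R-\nu\nabla U):\nabla U\\
&\le2M\omega(2\sqrt{\mathcal L})+\Lambda\sqrt T\,\big(2M\mathcal L^{1/4}+3\mathcal L^{1/2}\big).\end{aligned}$$
Grönwall's inequality finishes the proof in both cases. ∎

### A.4 Proof of Proposition 3.1

All fields will depend only on $t$ and $x=x_1\in[-\frac12,\frac12]$, with $S_{02}=S_{12}=0$. Write $u$ for the first velocity component and $m=\rho u$.

**Step 1: A fan of jumps.** Let $V_0$ be the state $(\rho,u,p)=(1,0,1)$, and fix a small $a>0$. Choose $V_1,V_2,V_3$, each on the Hugoniot curve of the forward acoustic family through its predecessor, with velocities $a,-a,0$.

The speed of a weak jump is the mean of the characteristic speeds, up to second order (Lax, 1957). Therefore the three speeds are
$$s_k=\sqrt\gamma+\tfrac{\gamma+1}4(u_{k-1}+u_k)+O(a^2),$$
and $2\sqrt\gamma>s_1>s_2>s_3>0$. Place the $k$-th jump along $x=s_kt+3(4-k)\delta$, with $V_{k-1}$ on its right and $V_k$ on its left.

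**Step 2: Smoothing with exact conservation.** Surround each jump by a layer of half-width $\delta$. For small $\delta$ these layers are disjoint and stay in $0<x<\frac12$.

In a layer of speed $s$, interpolate $\rho$ by a monotone cubic in $x-st$ with zero slope at both ends. Define $m$, $S_{11}$ and $p$ by keeping the quantities
$$m-s\rho,\qquad S_{11}-sm,\qquad(E+p)u-sE=\frac{\gamma u-s}{\gamma-1}\,p+\tfrac12\rho u^2(u-s)$$
equal to their values in the end states. Those values agree by the Rankine–Hugoniot conditions. We can solve for $p$ because $u=O(a)$, and we get $\rho,p=1+O(a)$.

Put $S_{22}=2p-S_{11}+\rho u^2$, so that $p=\frac12\operatorname{tr}\sigma$. Extend to $x<0$ by reflection, with $u$ odd. The resulting tensor is $C^1$, periodic and divergence-free, and it satisfies (3).

**Step 3: Tame coefficients.** The $(t,x)$ block of $S-I$ is a sum of six terms
$$\phi(x-st)\begin{pmatrix}1&s\\s&s^2\end{pmatrix}.$$
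Each comes from $c_{01,01}=\frac12\Phi(x-st)$ with $\Phi''=\phi$. The entry $S_{22}-1$ comes in the same way from $c_{12,12}$.

After translation and rescaling by $\delta$, each profile is a fixed function that is rational without poles on $[-1,1]$ and constant on either side. Its second primitive is tame in $\mathbb R_{\rm an}$. So $(S_\delta)$ is a tame RTNN.

**Step 4: The losses.** The deviatoric stress is uniformly bounded and supported in the layers, which have volume $O(\delta)$. At time zero, $S_\delta-I$ is bounded and supported in $|x|\le10\delta$. At time $T$, however, $|u|=a$ on a set whose measure tends to $2(s_1-s_3)T>0$. ∎
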